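# Backbones of Random Graph Bipartition: Limit Law Just Above the Threshold and Comparison with the Spine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backbone of the graph bipartition problem on $G(n,c/n)$, for $c=2\ln 2+\varepsilon$ with $\varepsilon>0$ fixed and smaller than an absolute constant. In this range we determine the limit laws, as $n\to\infty$, of the variable-based and constraint-based backbone fractions of Istrate, Boettcher and Percus. Neither limit is deterministic. As $\varepsilon\downarrow0$ the first tends to $1/2$ in probability, so it is discontinuous at the threshold. The second is $\varepsilon^{\tau+o(1)}$ with $\tau$ uniform on $[0,1]$: it is continuous, and its critical exponent is random.

In the same range we obtain the limit of the minimum bisection width per vertex, and a polynomial-time algorithm that finds an exactly optimal bisection with high probability. We also determine the spine for every $c\ne2\ln2$.

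**MR Categories:** Primary 05C80, Secondary 68Q25, 82B27.

## 1 Introduction

The order of a combinatorial phase transition is usually read off from the *backbone* [2], which records what all optimal solutions have in common, or from the *spine* [3], its monotone relative. Istrate, Boettcher and Percus [1] defined each of these in two versions, one counting variables and one counting constraints. Their test case for telling backbone and spine apart was the *graph bipartition problem* (GBP). They observed that its spine jumps at the threshold $c=2\ln2$, and gave numerical evidence that its constraint-based backbone does not. They left the variable-based backbone undecided.

Speaking of a jump suggests that, at fixed $c$, the backbone fraction settles to a number as the graph grows. We ask whether it does, and with what exponent it leaves zero. For GBP just above the threshold it does not settle, and the exponent is itself a random variable.

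The reason can be described informally. Above the threshold the giant component is too large to fit on one side. The cheapest remedy is to detach pieces that yield at least $\lambda$ vertices per cut edge, where $\lambda$ is of order $\ln(1/\varepsilon)$. The last cut edge removes more vertices than necessary. The surplus $Y$ is roughly uniform between $0$ and $\lambda$, however large $n$ is. A small component can therefore change sides at no cost exactly when it has at most $Y$ vertices. The fraction of vertices in larger ones is exponentially small in $Y$, hence a random power of $\varepsilon$.

Earlier work concerns mainly the optimal cut. Łuczak and McDiarmid [4] proved that it is zero below $2\ln2$ and linear above. The closest work to ours is that of Percus, Istrate, Gonçalves, Sumi and Boettcher [5]. They obtained an upper bound by stripping trees from the giant component. From its expansion they argued that the problem should remain replica symmetric for some distance above the threshold, and that near-optimal cuts can be found there in polynomial time. Our reduction to small pieces follows their picture.

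Šulc and Zdeborová [6] treated bisection by the nonrigorous cavity method, as a ferromagnet in an adjustable field. The recursion in Section 3 is a zero-temperature cavity equation of that kind. Rigorous formulas are known for the planted model with a strong signal [7], and asymptotically for large degree [8]. Backbone fractions that vary from instance to instance were seen numerically for 3-coloring in [9]. We know of no earlier limit theorem for the width or the backbone of $G(n,c/n)$ just above the threshold.

Our results are as follows. The first three concern $c=2\ln2+\varepsilon$ with $0<\varepsilon<\varepsilon_0$, where $\varepsilon_0$ is an absolute constant.

1. We give a formula for the limiting bisection width (Theorem 1), and find the joint limit law of the two backbone fractions (Theorem 2).
2. We let $\varepsilon\downarrow0$ in these limits (Theorem 3). The variable-based backbone jumps to $1/2$. The constraint-based backbone has typical size $\varepsilon^{\tau+o(1)}$, but mean of order $1/\ln(1/\varepsilon)$.
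3. We show that an exact minimum bisection can be found in polynomial time with high probability (Theorem 4).
4. We identify both spines for all $c\neq2\ln2$ (Proposition 2).

The constant $\varepsilon_0$ is small and we do not estimate it. We always let $n\to\infty$ before $\varepsilon\downarrow0$, and we claim nothing at the threshold itself.

## 2 Preliminaries

Throughout, $n$ is even and $G=G(n,c/n)$. "W.h.p." means with probability tending to $1$ as $n\to\infty$, and $o(n)$ is meant in probability. For a vertex set $U$, let $\partial U$ be the *number* of edges leaving $U$. A set is *connected* if it induces a connected subgraph. The bisection width is $\mathrm{opt}(G)=\min\{\partial U:|U|=n/2\}$, and GBP asks whether it is zero.

**Definition 1** ([1]). The constraint-based backbone and spine are
$$B_C(G)=\{xy:\ \mathrm{opt}(G+xy)>\mathrm{opt}(G)\},$$
$$S_C(G)=\{xy:\ \mathrm{opt}(G')=0<\mathrm{opt}(G'+xy)\text{ for some spanning }G'\subseteq G\}.$$
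The variable-based backbone $B(G)$ and spine $S(G)$ consist of the vertices that occur in these pairs. The fractions $f_{B_C},f_{S_C}$ are normalized by $\binom n2$, and $f_B,f_S$ by $n$.

Parallel edges are allowed here, so $xy\in B_C(G)$ iff every minimum bisection separates $x$ from $y$. In [1] isolated vertices are left out of $B$ and $S$. We keep them, which affects none of the continuity statements.

Put
$$c_0=2\ln2,\qquad \varepsilon=c-c_0,\qquad I(c)=c-1-\ln c,\qquad I_0=I(c_0)\approx0.0597 .$$
Let $T$ be the Galton–Watson tree with Poisson$(c)$ offspring, and $\theta$ its survival probability. From $\theta=1-e^{-c\theta}$ we get $\theta(c_0)=1/2$ and $\theta-\frac12\sim\varepsilon/(4(1-\ln2))$.

We use three known facts. The first two are standard [10].

- **(a)** W.h.p. the largest component of $G$ has $(\theta+o(1))n$ vertices and all others have $o(n)$. For each fixed $R$, the empirical distribution of radius-$R$ neighborhoods in $G$ converges in probability to the law of that of the root of $T$.
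- **(b)** For $c>1$, the numbers of children of the root with finite and with infinite subtrees are independent Poisson variables, of means $c'=c(1-\theta)$ and $c\theta$. Conditioned to be finite, $T$ has mean size $1/(1-c')$. It then has size $a$ with probability $e^{-c'a}(c'a)^{a-1}/a!=e^{-I(c)a+O(\ln (a+1))}$.
- **(c)** (Łuczak and McDiarmid [4].) For $c>1$ and $\xi>0$ there is $\kappa>0$ such that, w.h.p., every partition of the giant component into two parts of size at least $\xi n$ cuts at least $\kappa n$ edges.

In Sections 3 and 4 we assume $c_0\le c\le2$. The letter $C$ denotes absolute constants.

## 3 How to measure the freezing of a vertex

Give each cut edge a price $\lambda>0$, and set
$$F_\lambda(U)=|U|-\lambda\,\partial U .$$
This function is supermodular: $F_\lambda(U\cup U')+F_\lambda(U\cap U')\ge F_\lambda(U)+F_\lambda(U')$. It is also additive over the components of $U$.

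**Definition 2.** Let $[z]=\max(-\lambda,\min(\lambda,z))$. At every vertex of $T$ put $H^0=-\infty$ and
$$H^{r+1}=1+\sum_{\text{children }i}[H^r_i].$$
These values increase with $r$. The *field* $H=H_{c,\lambda}$ is their limit at the root. Define
$$\lambda(c)=\sup\{\lambda>0:\ \Pr[H_{c,\lambda}>0]>1/2\}.$$

By induction, $H^r$ is the maximum of $F_\lambda$ over sets containing the root minus its maximum over sets avoiding the root, where the sets consist of vertices of depth less than $r$. Indeed, a child with value $h$ contributes $\max(h,-\lambda)-\max(h-\lambda,0)=[h]$.

We now show that the optimization splits into small independent parts. We begin with a first-moment estimate of the kind used in [11, 12].

**Lemma 1.** *Let $0<\gamma\le1$. The expected number of connected sets $W$ containing a given vertex of $G$, with $|W|=s$ and $\partial W\le\gamma s$, is at most*
$$\exp\big(-s\,[\,I(c)-\gamma\ln(ec/\gamma)-cs/n\,]\big).$$
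*The same bound, without the term $cs/n$, holds at the root of $T$.*

*Proof.* Counting spanning trees, the expected number of connected $s$-sets containing the vertex is at most $\frac sn\binom ns s^{s-2}(c/n)^{s-1}\le(ec)^s$. Independently of the edges inside $W$, the variable $\partial W$ is binomial with mean $\mu=cs(1-s/n)$. Hence $\Pr[\partial W\le\gamma s]\le z^{-\gamma s}e^{-\mu(1-z)}$ for $0<z\le1$. Take $z=\gamma/c$. The bound for $T$ follows from (a) and Fatou's lemma. ∎

Fix $\alpha,\gamma>0$ with $\gamma\ln(2e/\gamma)+2\alpha\le I_0/2$. Call a connected set $W$ *weak* if $|W|\le\alpha n$ and $\partial W\le\gamma|W|$. In $T$, conditions of the form $|W|\le\alpha n$ mean that $W$ is finite. By Lemma 1, in both $G$ and $T$,
$$\Pr[\text{a given vertex lies in a weak set of size}\ge R]\le Ce^{-I_0R/2}.\tag{1}$$
In particular, w.h.p. all weak sets of $G$ have at most $L=C\ln n$ vertices.

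Next fix an integer $m\ge8/\gamma$, large enough for Lemma 3 below.

**Definition 3.** A connected set $W$ is *soft* if $|W|\le\alpha n$ and $|W|\ge m(\partial W-1)$. Let $Z$ be the union of all soft sets. The components of the subgraph induced by $Z$ are the *regions*. We write $K_x$ for the region of $x$, with $K_x=\emptyset$ if $x\notin Z$. The *type* of a region is its isomorphism class, with each vertex labeled by its number of edges leaving the region.

A soft set of size at least $4/\gamma$ is weak, so w.h.p. soft sets also have at most $L$ vertices. Every finite component of $T$, and w.h.p. every non-giant component of $G$, is a region.

**Lemma 2.** *The region of the root of $T$ is almost surely finite. The empirical distribution of the rooted types $(K_x,x)$ in $G$ converges in probability to the law of its rooted type.*

*Proof.* Say that two sets *touch* if they intersect or are joined by an edge. Given $y\in K_x$, take a shortest sequence of soft sets $W_1,\dots,W_h$ with $x\in W_1$, $y\in W_h$, and consecutive sets touching. Nonconsecutive sets do not touch, and no set is contained in a neighboring one.

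Let $1<i<h$. If $\partial W_i\le1$, both $W_{i-1}$ and $W_{i+1}$ would contain the outer end of the only edge leaving $W_i$, which is impossible. So $\partial W_i\ge2$, and softness gives $\partial W_i\le2|W_i|/m$. For the two end sets we have $\partial W_i\le1+|W_i|/m$.

Each vertex lies in at most two of the sets. The union $W$ of any initial segment is therefore connected and satisfies $\partial W\le2+4|W|/m$. This is at most $\gamma|W|$ once $|W|\ge4/\gamma$.

Fix $R\ge4/\gamma$. If $y$ is farther than $R$ from $x$, the first such union with at least $R$ vertices is weak. (In $G$ its size is at most $R+L$.) By (1), except with probability $Ce^{-I_0R/2}+o(1)$, the region $K_x$ lies in the ball of radius $R$ about $x$. It is then the component of $x$ in the union of the soft sets inside that ball. Apply (a) and let $R\to\infty$. ∎

An *$(a,j)$-star* is a set consisting of a center and $a-1$ leaves attached to it, where the center has exactly $j$ further edges.

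**Lemma 3.** *If $m$ is large enough, the following hold.*

1. *For all fixed integers $j\ge1$ and $a\ge mj$, w.h.p. $G$ has $\Theta(n)$ regions that are $(a,j)$-stars.*
2. *For each $\eta>0$ and all large fixed $D$, a random vertex of degree $D$ lies, with probability at most $\eta+o(1)$, in a connected set $W$ with $|W|\le\alpha n$ and $F_m(W)\ge-m-1$.*

*Proof.* Let $X=\max(-m,\sup_W F_m(W))$, where $W$ ranges over the finite connected sets containing the root of $T$. If $X>0$, then $X$ is at most the size of the largest weak set containing the root. So (1) bounds $\mathbb E\max(X,0)$ independently of $m$.

If $T$ is infinite and $X>-m/2$, some such $W$ has $|W|>m\,\partial W/2\ge m/2$, and this set is weak. For large $m$, (1) therefore gives $\Pr[X\le-m/2]\ge1/3$, and hence $\mathbb EX<0$.

Suppose that a vertex $y$ has $D$ children, whose subtrees have values $X_1,\dots,X_D$. The part of a connected set $W\ni y$ lying at or below $y$ contributes at most $1+\sum X_i$ to $F_m(W)$. The law of large numbers gives item 2 in $T$. It transfers to $G$ by (a) and (1), because large sets with $F_m\ge-m-1$ are weak.

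For item 1, consider the following event of positive probability. The root has $a-1$ childless children and $j$ other children. Each of the latter has exactly $D$ children, all with value at most $-m/2$. A connected set containing one of those $j$ vertices has $F_m\le a+1-Dm/2$, so for large $D$ it is not soft. The star at the root is soft, so it is a region. Apply Lemma 2. ∎

For $\lambda>1$, the only possible maximizers of $F_\lambda$ among subsets of an $(a,j)$-star are the empty set and the whole star. The empty set is the unique maximizer if $a<\lambda j$, the whole star is if $a>\lambda j$, and they tie if $a=\lambda j$.

For $\lambda\ge m$ define the field of a vertex $x\in Z$ by
$$H_x=\max_{x\in V\subseteq K_x}F_\lambda(V)-\max_{x\notin V\subseteq K_x}F_\lambda(V),$$
and put $H_x=-\infty$ for $x\notin Z$. By supermodularity, $\{x:H_x>0\}$ and $\{x:H_x\ge0\}$ are the smallest and largest maximizers of $F_\lambda$ on $Z$. Write
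$$\sigma^-(\lambda)=\Pr[H>0],\qquad\sigma^+(\lambda)=\Pr[H\ge0].$$

**Lemma 4.** *For $\lambda\ge m$ we have $[H]=[H_{\rm root}]$ in $T$ and, uniformly in $c$,*
$$\sigma^\pm(\lambda)=1-\theta+e^{-I(c)\lambda+O(\ln\lambda)}.\tag{2}$$
*If $\varepsilon_0$ is small and $0<\varepsilon<\varepsilon_0$, then $m+1<\lambda(c)<\infty$, and $\lambda(c)$ is the unique $\lambda\ge m$ with $\sigma^-(\lambda)\le\frac12\le\sigma^+(\lambda)$.*

*Proof.* Take $r$ larger than the depth of the root's region, and consider the two sets attaining the maxima in $H^r$. Every component not containing the root has $F_\lambda\ge0$, since otherwise we could delete it. The component containing the root has $F_\lambda\ge H^r$, for the same reason. A connected set with $F_\lambda\ge-\lambda$ is soft. So if $H^r\ge-\lambda$, both sets lie in $Z$ and $H_{\rm root}=H^r$. Otherwise $H_{\rm root}\le H^r<-\lambda$. This proves the first claim.

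If $T$ is finite then $H>0$. If $T$ is infinite and $H\ge0$, the root lies in a connected set $W$ with $|W|\ge\lambda\,\partial W\ge\lambda$. Summing Lemma 1 over $s\ge\lambda$, with $1/\lambda$ in place of $\gamma$, gives the upper bound in (2).

For the lower bound, suppose that the root has exactly one child with an infinite subtree, and that the rest of $T$ is a set $P$ of size $\lfloor\lambda\rfloor+1$. Every maximizer contains $P$. Indeed, adding $P$ to a set disjoint from it costs at most one edge, and completing a partial copy of $P$ does not increase the cut. Fact (b) gives the required probability for this event.

Maximizers are nested, as usual for supermodular functions [13]. To see this, let $V,V'$ be maximizers on a region at prices $\lambda<\lambda'$, and put $\Delta=\partial V'-\partial(V\cap V')$. Optimality and supermodularity give $\lambda'\Delta\le|V'\setminus V|\le\lambda\Delta$, so $V'\subseteq V$. Hence $\sigma^-(\lambda)\ge\sigma^+(\lambda')$. The inequality is strict, because of stars with $\lambda<a/j<\lambda'$.

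On a finite region, a small increase of the price selects the smallest maximizer and a small decrease selects the largest. So $\sigma^-(\lambda)$ and $\sigma^+(\lambda)$ are the right and left limits of the decreasing function $\sigma^-$. By (2), $\sigma^-(m+2)>1/2$ for small $\varepsilon$, while $\sigma^+(\lambda)\to1-\theta<1/2$ as $\lambda\to\infty$. The last claim follows. ∎

It remains to connect the regions with bisections.

**Lemma 5.** *If $\varepsilon_0$ is small and $0<\varepsilon<\varepsilon_0$, then w.h.p. every minimum bisection has a side $U$ whose components are all soft and which satisfies*
$$|U\setminus U'|>2m(\partial U-\partial U'-1)\qquad\text{for all }U'\subsetneq U.\tag{3}$$

*Proof.* By (a), the giant component contains w.h.p. at least $\rho n$ disjoint $(2m,1)$-stars, where $\rho>0$ does not depend on $c$. Start from the complement of the giant and add such stars until there are at least $n/2$ vertices. Remove the excess by discarding isolated vertices. This shows that $\mathrm{opt}(G)=O(\varepsilon n)$.

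Let $\xi=\min(\alpha,\rho,e^{-2})/10$. Couple $G$ so that it contains $G(n,c_0/n)$. The two giants differ by $O(\varepsilon n)$ vertices. Apply (c) at $c_0$. For small $\varepsilon_0$, every minimum bisection then has a side $U$ with at most $2\xi n$ vertices in the giant of $G$. This side has components of size at most $\alpha n$, and it is disjoint from at least $\rho n/2$ of the stars. It misses at most $2\xi n$ vertices outside the giant, so it contains $\Omega(n)$ isolated vertices.

Suppose that (3) fails, and put $j=\partial U-\partial U'$, so that $2\le j\le\mathrm{opt}(G)<\rho n/2$. We may assume that $U'$ contains all the isolated vertices of $U$. Add stars disjoint from $U$ to $U'$ until the size reaches $n/2$. At most $j-1$ are needed. Discarding fewer than $2m$ isolated vertices now gives a bisection with a smaller cut, a contradiction.

Finally, applying (3) to the deletion of one component of $U$ shows that this component is soft. ∎

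## 4 Bisection width and backbone of random GBP

In this section $0<\varepsilon<\varepsilon_0$, $\lambda=\lambda(c)$, $F=F_\lambda$ and $H=H_{c,\lambda}$.

**Theorem 1.** *The ratio $\mathrm{opt}(G)/n$ converges in probability to*
$$\beta(c)=c\,\Pr[H>\lambda]\,\Pr[H\le-\lambda]+\frac{1/2-\Pr[H>0]}{\lambda}.$$

*Proof.* Define
$$M(b)=\max\{|U|:U\subseteq Z,\ \partial U\le b\},\qquad w=\min\{b:M(b)\ge n/2\},$$
and let $F^*=\max_{U\subseteq Z}F(U)$. Then $M(b)\le F^*+\lambda b$. By Lemma 5, $w\le\mathrm{opt}(G)$ w.h.p.

By Lemmas 2 and 4, the smallest and largest maximizers have $(\sigma^-+o(1))n$ and $(\sigma^++o(1))n$ vertices, and every region has size $o(n)$. Passing from one to the other, a region at a time, we find a maximizer $U_0$ of size $n/2+o(n)$. Its boundary is $b_0=(n/2-F^*)/\lambda+o(n)$.

Among the regions, $U_0$ omits all $(m,1)$-stars and contains all $(\lfloor\lambda\rfloor+1,1)$-stars. We can add $o(n)$ of the former or remove $o(n)$ of the latter. Together with $M(b)\le F^*+\lambda b$, this gives
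$$w=\frac{n/2-F^*}{\lambda}+o(n),\qquad M(w+i)=\frac n2+o(n)\quad\text{for each fixed }i.\tag{4}$$
A set attaining $M(w)$ contains all isolated vertices, so it can be trimmed to size $n/2$. Thus $\mathrm{opt}(G)=w$ w.h.p.

We evaluate $F^*$ on the smallest maximizer. Its boundary in a region $K$ is at most $|K|/\lambda$, so large regions are negligible. The two sides of a typical edge carry independent copies $H,H'$ of the field, and its ends have fields $H+[H']$ and $H'+[H]$. The edge leaves the maximizer from its first end iff
$$H+[H']>0\ge H'+[H].$$
These inequalities imply $H-[H]>H'-[H']$, so $H>\lambda$ or $H'<-\lambda$. Substituting back shows that they are equivalent to $H>\lambda$ and $H'\le-\lambda$. Hence
$$F^*/n\to\Pr[H>0]-\lambda c\Pr[H>\lambda]\Pr[H\le-\lambda],$$
and (4) finishes the proof. ∎

The backbone depends on $M$ to within a single vertex, which is far beyond the accuracy of (4).

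**Theorem 2.** *Let $u(t)=\Pr[H<-t]$ and $v(t)=\Pr[H>t]$, and let $Y$ be uniform on $[0,\lambda)$. Then*
$$\big(f_B(G),\,f_{B_C}(G)\big)\ \longrightarrow\ \big(u(Y)+v(Y),\ 2u(Y)v(Y)\big)$$
*in distribution. Neither coordinate of the limit is almost surely constant.*

*Proof.* Let $K$ be a union of at most two regions, of prescribed types with positive limiting density. Define $M_K$ like $M$, but using only subsets of $Z\setminus K$, and put
$$g_K(i)=M_K(w+i)-n/2,\qquad g=g_\emptyset .$$
The function $g_K$ depends on the types in $K$, but not on which regions of those types we choose. We have $|g_K-g|\le|K|$ and $g(-1)<0\le g(0)$.

If $V$ is a subset of a union of regions, its *loss* is the maximum of $F$ on subsets of that union minus $F(V)$. Loss is nonnegative and additive over regions.

**Lemma 6.** *For fixed integers $i,j$, w.h.p.*
$$g_K(i+j)\ge g_K(i)+\lambda j-1.\tag{5}$$
*If $\lambda=p/q$ in lowest terms and $J$ is fixed, then w.h.p. the inequality $g_K(i+hq)\ge g_K(i)+hp$ holds either for all $0\le h\le J$ or for all $-J\le h\le0$.*

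*Proof.* By (4), a set $U$ attaining $M_K(w+i)$ has loss $o(n)$. So for fixed $a,j$, it is a maximizer on all but $o(n)$ of the regions that are $(a,j)$-stars.

For $j>0$, add to $U$ an unused $(\lceil\lambda j\rceil-1,j)$-star. For $j<0$, remove a used $(\lfloor\lambda|j|\rfloor+1,|j|)$-star. Such stars exist outside $K$ by Lemma 3, since $\lambda>m+1$. This proves (5).

If $\lambda=p/q$, then either linearly many $(p,q)$-stars are disjoint from $U$, or linearly many are contained in $U$. Add or remove $|h|$ of them. ∎

By (5), applied in both directions, each $g_K(i)$ is tight. There are countably many choices of types. We may therefore pass to a subsequence along which all the $g_K$ converge jointly in law, to functions $\bar g_K:\mathbb Z\to\mathbb Z$. It suffices to prove the theorem along every such subsequence. The limits satisfy Lemma 6 for all $i,j,J$, and in particular are strictly increasing. Let $\Gamma_K\subset\mathbb Z$ be the range of $\bar g_K$.

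**Lemma 7.** *The random sets $\Gamma_K$ and $\Gamma_K-1$ have the same law.*

*Proof.* Fix a large $D$. Form $G'$ from $G$ by joining a random isolated vertex $z$ to a random vertex $y$ of degree $D$. (If there is no such pair, do nothing.)

We first compare the laws of $G'$ and $G$. Consider a typical graph, with $N_d$ vertices of degree $d$ and with $A$ edges joining a leaf to a vertex of degree $D+1$. The ratio of its probabilities under the two laws is
$$\frac{1-c/n}{c/n}\cdot\frac{A}{(N_0+1)(N_D+1)}.$$
Let $P_d=e^{-c}c^d/d!$. By (a), $N_d\sim nP_d$ and $A\sim n(D+1)P_{D+1}P_0=ncP_DP_0$. The ratio therefore tends to $1$ in probability, and the total variation distance between the two laws tends to $0$.

By item 2 of Lemma 3, with probability at least $1-\eta-o(1)$ the vertex $y$ lies in no soft set of $G$ or of $G'$. On this event the regions are unchanged, except that the region $\{z\}$ now has boundary $1$ instead of $0$.

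Choose $K$ to avoid $z$, and let $M^-$ be defined like $M_K$ with $z$ excluded too. In $G$ we have $M_K=M^-+1$. In $G'$ the corresponding function is $\max(M^-(b),M^-(b-1)+1)$. By (5) this equals $M^-(b)$ for $b=w+O(1)$.

So on every bounded window, the set of values of $M_K-n/2$ moves down by exactly one. Let $n\to\infty$, and then let $\eta\to0$ by taking $D$ large. ∎

We next show that $\bar g_K$ is a mechanical sequence in the sense of Morse and Hedlund [14].

**Lemma 8.** *Let $Y_K=\sup_i(\bar g_K(i)-\lambda i)$. Almost surely*
$$\bar g_K(i)=\lfloor Y_K+\lambda i\rfloor\quad\text{for all }i.$$
*Modulo $\lambda$, the variable $Y_K$ is uniform on the circle if $\lambda$ is irrational, and uniform on the multiples of $1/q$ if $\lambda=p/q$.*

*Proof.* By (5),
$$Y_K+\lambda i-1\le\bar g_K(i)\le Y_K+\lambda i.$$
Call $i$ a *defect* if the left inequality is an equality. The asserted formula holds at every index that is not a defect.

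The set $\Gamma_K$ determines $Y_K$ modulo $\lambda$, and translating $\Gamma_K$ by $-1$ subtracts $1$ from it. By Lemma 7, the law of $Y_K\bmod\lambda$ is invariant under rotation by $1$.

If $\lambda$ is irrational, this law is uniform. A defect would require $Y_K\in\mathbb Z+\lambda\mathbb Z$, which has probability zero.

If $\lambda=p/q$, the supremum is attained and $Y_K\in\frac1q\mathbb Z$. Rotation by $1$ is transitive on the $p$ possible residues, so these are equally likely. All defects lie in the one class modulo $q$ on which $Y_K+\lambda i$ is an integer. They do not fill this class, because the supremum is attained. By the second part of Lemma 6, an index of the class that is not a defect cannot have defects on both sides.

The defects therefore form a proper interval of the class. If this interval is nonempty, its one or two endpoints single out a finite nonempty subset of $\Gamma_K$, by a rule that commutes with translations. A translation-invariant random subset of $\mathbb Z$ cannot be finite and nonempty with positive probability. So almost surely there are no defects. ∎

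We return to the theorem, and write $Y=Y_\emptyset$. Since $\bar g(-1)<0\le\bar g(0)$, we have $0\le Y<\lambda$. By Skorokhod's representation we may assume that the $g_K$ and the frequencies of types converge almost surely.

Let $\mathcal U$ be the family of sets $U\subseteq Z$ with $|U|=n/2$ and $\partial U=w$. By Lemma 5, the minimum bisections are exactly the partitions given by members of $\mathcal U$.

A set $V\subseteq K$ equals $U\cap K$ for some $U\in\mathcal U$ iff $|V|+g_K(-\partial V)\ge0$. For sufficiency, note that any excess is $o(n)$ by (4), and can be removed using isolated vertices outside $K$. By Lemma 8, in the limit this condition reads $Y_K+F(V)\ge0$. Also
$$g(i)=\max_{V\subseteq K}\big(|V|+g_K(i-\partial V)\big),$$
which gives $Y=Y_K+\max_{V\subseteq K}F(V)$. For any fixed types and all large $n$, we conclude that
$$V=U\cap K\text{ for some }U\in\mathcal U\iff\mathrm{loss}(V)\le Y.\tag{6}$$
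By Lemma 2, finitely many types cover all but an arbitrarily small fraction of the vertices. We may therefore apply (6) to all the vertices we count.

*Pairs.* Suppose that $x$ and $y$ are not in a common region, as is true of almost all pairs. If their fields are both nonnegative or both nonpositive, they can be put on the same side with loss $0$. If the fields have opposite signs, the least loss needed is $\min(|H_x|,|H_y|)$. So $xy\in B_C$ iff one field exceeds $Y$ and the other is less than $-Y$. Since $Y<\lambda$, Lemma 4 gives $f_{B_C}\to2u(Y)v(Y)$.

*Vertices.* A vertex with $H_x>Y$ belongs to every $U\in\mathcal U$, and a vertex with $H_x<-Y$ belongs to none. Both kinds exist: take vertices of small components with more than $\lambda$ vertices, and vertices outside $Z$. Hence $|H_x|>Y$ implies $x\in B$.

Now let $|H_x|\le Y$, and suppose that some vertex $y$, of any type, is always separated from $x$. Choose $V_1,V_2\subseteq K_x$ with $x\in V_1\setminus V_2$, one of loss $0$ and the other of loss $|H_x|$. There are two cases.

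- Suppose $y\in K_x$. By (6), $y\in V_2\setminus V_1$. By supermodularity, one of $V_1\cup V_2$ and $V_1\cap V_2$ has loss at most $Y$. Neither set separates $x$ from $y$, which contradicts (6).
- Suppose $y\notin K_x$. Take another region $K'$ of the same type with $y\notin K'$, and let $x'\in K'$ correspond to $x$. Exchanging the parts of $U$ in $K_x$ and $K'$ permutes $\mathcal U$ and does not move $y$. So $x'$ is also always separated from $y$, and $x,x'$ are always together. But $V_1$ in $K_x$ together with a copy of $V_2$ in $K'$ separates them with loss $|H_x|\le Y$. This again contradicts (6).

Thus $f_B\to u(Y)+v(Y)$.

If $\lambda=p/q$, then $[H]\in\frac1q\mathbb Z$. So $u$ and $v$ are constant on each interval $[i/q,(i+1)/q)$ in $[0,\lambda)$, and the discrete uniform variable $Y$ may be replaced by the continuous one.

Finally, $u$ and $v$ are positive and nonincreasing on $[0,\lambda)$, and $v$ drops at $t=1$ because of isolated vertices. Neither limit is constant. ∎

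### 4.1 Approach to the threshold and order of the transition

Write $Y=\lambda\tau$ with $\tau$ uniform on $[0,1)$. Let $f_B^\infty$ and $f_{B_C}^\infty$ denote the limits in Theorem 2.

**Theorem 3.** *As $\varepsilon\downarrow0$,*
$$\lambda(c)\sim\frac{\ln(1/\varepsilon)}{I_0},\qquad\beta(c)\sim\frac{I_0}{4(1-\ln2)}\cdot\frac{\varepsilon}{\ln(1/\varepsilon)}.$$
*For each $\tau\in(0,1)$,*
$$f_B^\infty\to\frac12,\qquad f_{B_C}^\infty=\varepsilon^{\tau+o(1)}.$$
*Moreover,*
$$\mathbb Ef_{B_C}^\infty\sim\frac{I_0}{2(1-\ln2)}\cdot\frac1{\ln(1/\varepsilon)}.$$

*Proof.* From (2) and $\sigma^-\le\frac12\le\sigma^+$ we get $\theta-\frac12=e^{-I(c)\lambda+O(\ln\lambda)}$. This gives the estimate for $\lambda$.

For a price $\lambda'\ge m$, let $\varphi(\lambda')$ be the limit of $\frac1n\max_{U\subseteq Z}F_{\lambda'}(U)$. Then
$$1-\theta\le\varphi(\lambda')\le\sigma^+(\lambda'),\qquad\beta(c)\ge\frac{1/2-\varphi(\lambda')}{\lambda'},$$
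with equality in the last bound at $\lambda'=\lambda$. Hence $\beta(c)\le(\theta-\frac12)/\lambda$. For fixed $\eta>0$ and $\lambda'=(1+\eta)\lambda$, (2) gives $\varphi(\lambda')=1-\theta+o(\varepsilon)$. Letting $\eta\to0$, we obtain $\beta(c)\sim(\theta-\frac12)/\lambda$, as claimed.

If $T$ is finite, then $[H]=\min(|T|,\lambda)$, since every nonempty set avoiding the root cuts an edge. Also
$$\Pr[T\text{ infinite},\,H>0]=\sigma^--(1-\theta)\le\theta-\tfrac12.$$
So for $0\le t<\lambda$,
$$v(t)=\Pr[t<|T|<\infty]+O(\varepsilon).\tag{7}$$

If $T$ is infinite and $H\ge-t$, the root lies in a finite connected set with $F(W)\ge-t$. This set satisfies $|W|\ge(\lambda-t)\,\partial W\ge\lambda-t$. By (1), whenever $\lambda-t\ge1/\gamma$,
$$\theta-Ce^{-I_0(\lambda-t)/2}\le u(t)\le\theta.\tag{8}$$

At $t=\tau\lambda$, equations (7) and (8) together with (b) give $u(t)\to\frac12$ and $v(t)=\varepsilon^{\tau+o(1)}$. This proves the two statements for fixed $\tau$.

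Finally, by (7), (8) and dominated convergence,
$$\lambda\,\mathbb Ef^\infty_{B_C}=2\int_0^\lambda u(t)v(t)\,dt\ \longrightarrow\ \mathbb E_{c_0}\big[\,|T|;\ |T|<\infty\,\big]=\frac1{2(1-\ln2)}.\qquad∎$$

The mean of the constraint-based backbone is thus much larger than its typical value. It comes from the instances with bounded surplus $Y$, whose proportion is of order $1/\ln(1/\varepsilon)$.

The price $\lambda(c)$ does not grow smoothly as the threshold is approached. It locks onto rational values.

**Proposition 1.** *The function $\lambda(c)$ is continuous on $(c_0,c_0+\varepsilon_0)$. It takes each sufficiently large rational value on a nonempty open interval.*

*Proof.* For fixed $\lambda\ge m$, the quantities $\sigma^\pm(\lambda)$ are continuous in $c$, because the local approximation in Lemma 2 is uniform in $c$. If $m\le\lambda_1<\lambda(c)<\lambda_2$, then $\sigma^-(\lambda_1)>\frac12>\sigma^+(\lambda_2)$. These strict inequalities persist for nearby $c$, which proves continuity.

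For $\lambda=p/q$, the $(p,q)$-stars give $\sigma^-(\lambda)<\sigma^+(\lambda)$. If $\lambda$ is large, then $\lambda(c)$ takes values on both sides of $\lambda$, so $\sigma^-(\lambda)+\sigma^+(\lambda)=1$ for some $c$. Near that $c$ we have $\sigma^-(\lambda)<\frac12<\sigma^+(\lambda)$, and Lemma 4 gives $\lambda(c)=\lambda$. ∎

## 5 Beyond the backbone: the spine and the complexity of optimization

It was observed in [1] that above the threshold the spine contains the pairs inside the giant component. A little more work identifies it completely.

**Proposition 2.** *For $0<c<c_0$, w.h.p. both backbones and both spines are empty. For $c>c_0$, w.h.p. $S_C(G)$ consists exactly of the pairs with at least one vertex in the giant component. In that case $f_S=1$ and $f_{S_C}\to1-(1-\theta)^2$.*

*Proof.* Let $c<c_0$. W.h.p., for every pair $xy$, the largest component of $G+xy$ has fewer than $n/2$ vertices, the others have $o(n)$, and there are $\Omega(n)$ isolated vertices. Put the nontrivial components on one side in decreasing order of size, stopping before the side overflows. Fill that side with isolated vertices. Thus $G+xy$ and all its spanning subgraphs have width zero.

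Let $c>c_0$. If $xy$ meets the giant, then $G+xy$ contains a tree on $n/2+1$ vertices that uses the edge $xy$. Let $G'$ consist of the other edges of this tree. Then $G'$ has width zero and $G'+xy$ does not.

If $xy$ does not meet the giant, take any spanning $G'\subseteq G$ with a bisection of width zero that separates $x$ from $y$. One side, say that of $x$, contains at least half of the isolated vertices of $G$. Move the $G'$-component of $y$, which has size $o(n)$, to that side. Move equally many isolated vertices other than $x$ the other way. So $G'+xy$ has width zero. ∎

Three of the four order parameters are therefore discontinuous. Even so, the optimization problem is typically easy just above the threshold.

**Theorem 4.** *There is a polynomial-time algorithm that, for every fixed $0<\varepsilon<\varepsilon_0$, w.h.p. outputs a minimum bisection of $G(n,(c_0+\varepsilon)/n)$.*

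*Proof.* List all connected sets of size at most $L$. Their expected number is at most $\sum_{s\le L}n(ec)^s$, so w.h.p. this takes polynomial time. The algorithm gives up if a fixed polynomial time bound is exceeded.

Start with $Q=\emptyset$. While some listed set $W\not\subseteq Q$ satisfies $F_m(Q\cup W)\ge F_m(Q)$, replace $Q$ by $Q\cup W$.

We claim that every component of $Q$ always has $F_m\ge0$ and at most $L$ vertices. A new component consists of $W$ and the old components touching it, so it has $F_m\ge0$ by the rule. Its size is polylogarithmic, since w.h.p. all degrees are $O(\ln n)$. It is therefore weak, and has at most $L$ vertices.

Let $U$ be the side of a minimum bisection given by Lemma 5. Its components are soft, so they are all listed. If a component $W$ is not contained in the final set $Q$, supermodularity gives
$$F_m(W\cap Q)-F_m(W)\ge F_m(Q)-F_m(Q\cup W)>0 .$$
Suppose that $U\not\subseteq Q$, and put $j=\partial U-\partial(U\cap Q)$. Summing over components and using (3), we obtain
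$$2m(j-1)<|U\setminus Q|<mj.$$
Hence $j=1$ and $|U\setminus Q|<m$.

Now try every set $X$ of fewer than $m$ vertices outside $Q$. For fixed $X$, the cut $\partial(X\cup V)$ with $V\subseteq Q$ is a constant plus a sum of terms, each depending on one component of $Q$. Each component has at most $2^L$ subsets. Dynamic programming over the total size finds the best $V$ with $|X\cup V|=n/2$. Output the best bisection found. ∎

## 6 Discussion

All four order parameters of random GBP vanish below $2\ln2$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$, their limits in probability are as follows.

| | variable-based | constraint-based |
|---|---|---|
| spine | $1$ | $3/4$ |
| backbone | $1/2$ | $0$ |

The continuity of the constraint-based backbone suggested by the experiments in [1] is thus a theorem, although its limit is positive at every fixed small $\varepsilon>0$. The variable-based backbone, left undecided there, jumps. So GBP does not separate the variable-based backbone from the spine. It is instead a natural problem on which the two versions of the backbone disagree about the order of the transition.

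Theorem 2 also bears on how such experiments are read. Just above the threshold the backbone fraction does not concentrate as $n$ grows, and the average of $f_{B_C}$ is governed by a minority of instances.

We do not know how far the formulas extend. Our proof uses small $\varepsilon$ to ensure that optimal cuts detach only small pieces of the giant component. Locating the mean degree at which this first fails would be a rigorous counterpart to the replica symmetry breaking transition proposed in [5].
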